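# Quadratic convergence of recursively feasible Sequential Convex Programming: an inner-convex procedure and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential convex programming with inner-convex approximations keeps every iterate admissible and never increases the cost. This paper determines how fast such a procedure can converge. When the concavity of the active functions exceeds the curvature of the Lagrangian, no choice of approximations with bounded curvature can guarantee more than a linear rate. A quadratic rate is nevertheless attainable with one convex program per iteration, if the approximations are deliberately loosened. It sets in after $O(1+\kappa_0+\sqrt{\kappa_1})$ iterations near the solution, where $\kappa_0$ and $\kappa_1$ measure the concavity of the cost and of the constraints. Neither the order of convergence nor the order of this delay can be improved by any inner-convex procedure, even one that knows the solution. For convex costs the optimal worst-case delay is $(\pi/2+o(1))\sqrt{\kappa_1}$. A keep-out zone problem illustrates the results.

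## 1. Introduction

An optimizer running on board a vehicle may be interrupted at any time. Its iterates should therefore be admissible and improving, and few of them should be needed. Sequential convex programming (SCP) with the inner-convex approximations of Marks and Wright [1] meets the first two requirements by construction. Each function is replaced by a convex overestimator that is tangent at the current iterate, so every point admitted by the convex program is safe.

This framework contains the convex-concave procedure [3], the moving balls method [4], and many successive convex approximation schemes [5]. Its global convergence and first-order complexity are well understood [6,7]. Locally, the standard schemes are in general only linearly convergent. Messerer, Baumgärtner and Diehl [8] computed the exact factor for SCP with smooth convexifications of fixed form.

Faster methods leave the framework. Anderson acceleration extrapolates the iterates [9]. Feasible sequential quadratic programming searches along arcs and tests the original constraints [10]. Other feasible methods use non-convex overestimators [11] or nonlinear changes of coordinates [12].

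Virgili-Llop and Romano [2] sought Newton's rate inside the framework. They built inner-convex approximations from Taylor series, retaining the positive part $(\nabla^2f_i)^+$ of each Hessian, and asserted quadratic convergence at non-degenerate minimizers. Their argument identifies $\sum_i\nu_i(\nabla^2f_i)^+$ with $(\sum_i\nu_i\nabla^2f_i)^+$, and the conclusion fails for a single circular keep-out zone (Section 7). The superlinear rate asserted in [13] for a related scheme rests on a linear growth inequality that fails in the same example. The question remains whether some other choice of inner-convex approximations converges quadratically.

### 1.1. Contributions

This paper answers that question in three parts.

First, the obstruction is not specific to [2]. Under a concavity condition, Theorem 1 gives a linear lower bound for all approximations of bounded curvature, including those with uniformly Lipschitz gradients, however they are selected.

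Second, quadratic convergence is possible. Theorem 2, the main result, modifies any standard family of approximations so that the resulting SCP is still inner-convex and converges Q-quadratically after an explicit number of iterations. A standard SCP converts constraint slack into cost decrease at every step. The modified one accumulates slack, which permits longer steps, until the convex program can almost reach the solution. Corollary 2 gives a globally convergent version that needs no constants of the solution.

Third, this performance is optimal. Theorem 3 shows that the worst-case local iteration count of the best inner-convex SCP, from distance $e_0$ to distance $\epsilon$, is

$$\Theta(\kappa_0+\sqrt{\kappa_1})+\log_2\frac{\log(1/\epsilon)}{\log(1/e_0)}+O(1).$$

Theorem 4 adds that, far from a solution, no inner-convex SCP can beat the first-order count $\epsilon^{-2}$.

### 1.2. Organization of the paper

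Sections 2 and 3 define the problems and the procedures. Section 4 treats bounded curvature. Section 5 presents and analyzes the new procedure, and Section 6 proves the matching lower bounds. Section 7 works through an example.

## 2. Non-convex programming problems and regular minimizers

Consider the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le0,\quad i=1,\dots,p,\tag{P}$$

where the $f_i:\mathbb R^n\to\mathbb R$ have locally Lipschitz Hessians. Linear equality constraints are covered by taking orthonormal coordinates on the affine set they define. A point is *admissible* if it satisfies the constraints. The Lagrangian is $L(x,\nu)=f_0(x)+\sum_{i\ge1}\nu_if_i(x)$, with $\nu\in\mathbb R^p$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at an admissible point $x$ if some $w$ has $\nabla f_i(x)^Tw<0$ for all active $i$. A *regular minimizer* is a Karush–Kuhn–Tucker (KKT) point $x^\star$ that satisfies MFCQ and, for some $\sigma,R>0$,

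$$f_0(x)-f_0(x^\star)\ge\tfrac\sigma2\|x-x^\star\|^2\quad\text{for admissible }x\text{ with }\|x-x^\star\|\le R.\tag{1}$$

In local arguments we translate so that $x^\star=0$ and $f_0(0)=0$. Let $A$ be the active set at $0$, let $A_0=A\cup\{0\}$, and let $a_i=\nabla f_i(0)$. The set $\Lambda$ of KKT multipliers is compact by MFCQ. With $H_\nu=\nabla^2_{xx}L(0,\nu)$, define for admissible $x$

$$U(x)=\max_{\nu\in\Lambda}L(x,\nu)=\tfrac12\max_{\nu\in\Lambda}x^TH_\nu x+O(\|x\|^3),\tag{2}$$

$$S(x)=f_0(x)-U(x)=\min_{\nu\in\Lambda}\sum_{i\in A}\nu_i|f_i(x)|\ge0.\tag{3}$$

Eq. (2) is also used at inadmissible points. We call $S$ the *reserve*. It is the part of the cost that is due to constraint slack.

The next proposition is a quantitative form of the duality argument behind second-order optimality conditions [14].

**Proposition 1.** *For every $B>0$ there is a $C$ such that the following holds for all small $e>0$. Let $\|z\|\le e$, and let the numbers $t_i$, $i\in A_0$, satisfy*

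$$f_i(z)-t_i\le Be^2\quad(i\in A_0),\qquad L(z,\nu)+Ce^3\le t_0+\sum_{i\in A}\nu_it_i\quad(\nu\in\Lambda).$$

*Then some $\tilde z$ with $\|\tilde z-z\|\le Ce^2$ has $f_i(\tilde z)\le t_i$ for all $i\in A_0$.*

*Proof.* Put $b_i=f_i(z)-t_i+\beta e^3$, with $\beta>0$ to be chosen, and consider the system $b_i+a_i^Tv\le0$, $i\in A_0$. By MFCQ, every nontrivial nonnegative combination of these $a_i$ that vanishes has coefficients proportional to $(1,\nu)$ for some $\nu\in\Lambda$. By Farkas' lemma, the system is therefore solvable if $b_0+\sum_A\nu_ib_i\le0$ on $\Lambda$. This holds when $C\ge\beta(1+\max_\Lambda\|\nu\|_1)$.

If $\beta e\le1$, Hoffman's bound [15] gives a solution with $\|v\|\le c(B+1)e^2$, where $c$ depends only on the $a_i$. Then $f_i(z+v)\le f_i(z)+a_i^Tv+c'e^3$, with $c'$ independent of $\beta$. Take $\beta=c'$ and $\tilde z=z+v$. ∎

**Corollary 1.** *Fix $B$. If $x$ is admissible, $e=\|x\|>0$ is small and $f_0(x)\le Be^2$, then there is a point $\tilde x=x+O(e^2)$ with $f_i(\tilde x)\le-e^3$ for all $i\ge1$ and $f_0(\tilde x)\le U(x)+O(e^3)$. Consequently $U(x)\ge\frac\sigma2e^2-O(e^3)$.*

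*Proof.* Apply Proposition 1 with $z=x$, $t_i=-e^3$ for $i\in A$, and $t_0=U(x)+C'e^3$ for a large $C'$. The inactive constraints hold by continuity. The last claim is Eq. (1) at $\tilde x$. ∎

## 3. SCP with inner-convex approximations

Following [1,2], a convex function $G:\mathbb R^n\to\mathbb R$ is an *inner-convex approximation* of $f$ at $x$ if

$$G\ge f,\qquad G(x)=f(x),\qquad\nabla G(x)=\nabla f(x).\tag{4}$$

An *inner-convex SCP* starts from an admissible $x_0$ and takes $x_{k+1}$ to be a solution of

$$\text{minimize } G_0(z)\quad\text{subject to } G_i(z)\le0,\quad i=1,\dots,p,$$

where each $G_i$ is an inner-convex approximation of $f_i$ at $x_k$. The choice of the $G_i$ is unrestricted. It may depend on the whole problem, on the history, and on $x^\star$. We write $e_k=\|x_k-x^\star\|$.

By Eq. (4) and convexity, approximations at $x$ satisfy

$$G_i(z)\ge\max\{f_i(z),\ f_i(x)+\nabla f_i(x)^T(z-x)\}.\tag{5}$$

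The whole segment $[x_k,x_{k+1}]$ is admissible and has cost at most $f_0(x_k)$. Suppose that $\|x_k\|<R$ and $f_0(x_k)<\frac\sigma2R^2$ near a regular minimizer. By Eq. (1), no later segment reaches the sphere of radius $R$, so

$$\tfrac\sigma2e_j^2\le f_0(x_j)\le f_0(x_k)\qquad(j\ge k).\tag{6}$$

A family of approximations has *curvature bounded by $\Gamma$* if, at every expansion point $x$ used,

$$G_i(z)\le f_i(z)+\tfrac\Gamma2\|z-x\|^2\quad\text{whenever }\|z-x\|\le1/\Gamma.\tag{7}$$

On compact sets this covers moving balls, the smooth convex-concave procedure, and the truncated Taylor-based approximations of [2] with bounded regularization.

A procedure has *delay at most $N$* at $x^\star$ if there is a $C$ such that every run started close enough to $x^\star$ satisfies

$$e_{N+j}\le(Ce_0)^{2^j}\qquad(j\ge0).$$

## 4. SCP with bounded curvature

**Theorem 1.** *Let $x^\star$ be a KKT point with linearly independent active gradients and positive active multipliers $\nu_i$, and set $\nu_0=1$. Suppose that $H=H_\nu$ is positive definite on $T=\{u:a_i^Tu=0,\ i\in A\}\ne\{0\}$ and that, for some $\kappa>1$,*

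$$\sum_{i\in A_0}\nu_i\max\{0,-u^T\nabla^2f_i(x^\star)u\}\ge\kappa\,u^THu\qquad(u\in T).\tag{8}$$

*Fix $\Gamma,B>0$ and $0<\lambda<\frac{\kappa-1}{\kappa+1}$. There are $c,\delta>0$ such that every inner-convex SCP with curvature bounded by $\Gamma$, started with $0<e_0\le\delta$ and $f_0(x_0)-f_0(x^\star)\le Be_0^2$, satisfies $e_k\ge c\lambda^ke_0$ for all $k$.*

For large $B$, these starting points include all nearby points at which the constraints in $A$ are active. They also include an open set of strictly admissible points.

*Proof.* The hypotheses make $x^\star=0$ a regular minimizer. Let $\Pi$ be the orthogonal projection onto $T$ and put $|x|_H^2=(\Pi x)^TH\,\Pi x$. Choose $c_2$ with $|x|_H\le c_2\|x\|$, and enlarge $B$ so that $B\ge c_2^2/\lambda^2$.

Consider a step from $x$ to $x'$, where $e=\|x\|>0$ is small and $f_0(x)\le Be^2$. Eq. (6) gives $x'=O(e)$, so $S(x)$ and $S(x')$ are $O(e^2)$. Since the multipliers are positive, the constraints in $A$ have values $O(e^2)$ at both points. Both points therefore lie within $O(e^2)$ of $T$. In particular, $|x|_H\ge c_1e$ for a constant $c_1>0$.

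By Eq. (7), the point $\tilde x$ of Corollary 1 satisfies $G_i(\tilde x)\le-e^3+O(e^4)\le0$ for $i\geq1$. Hence

$$G_0(x')\le G_0(\tilde x)\le\tfrac12|x|_H^2+O(e^3).\tag{9}$$

In the other direction, Eqs. (5) and (8) and Taylor's formula give

$$G_0(x')\ge\sum_{i\in A_0}\nu_iG_i(x')\ge\tfrac12|x'|_H^2+\tfrac\kappa2|x'-x|_H^2-O(e^3).$$

The ratio $t=|x'|_H/|x|_H$ thus satisfies $t^2+\kappa(1-t)^2-1\le O(e)$. The left side equals $(1-t)(\kappa-1-(\kappa+1)t)$, which has a positive minimum on $[0,\lambda]$. So $t\ge\lambda$ for small $e$.

Eq. (9) now gives

$$f_0(x')\le|x|_H^2\le|x'|_H^2/\lambda^2\le B\|x'\|^2.$$

The hypothesis on $x$ therefore passes to $x'$, and Eq. (6) keeps all iterates small. By induction, $c_2e_k\ge|x_k|_H\ge\lambda^kc_1e_0$. ∎

Eq. (9) identifies the obstruction: with bounded curvature, each convex program spends the entire reserve.

## 5. SCP with a floor under the cost

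At the current iterate $x$, let $g_0,\dots,g_p$ be inner-convex approximations from any family of bounded curvature. We call them the *base* approximations. Let $y$ be a *target*, such as a Newton point, with $0<r=\|y-x\|\le1$. The target need not be admissible or have a lower cost. For a weight $M>0$, define

$$\begin{aligned}
\phi(z)&=\max\big\{r^2(\|z-y\|-2r),\ \operatorname{dist}(z,[x,y])-r^{3/2}\big\},\\
G_0(z)&=\max\{g_0(z),\ f_0(x)+\phi(z)\},\\
G_i(z)&=g_i(z)+\tfrac M2\|z-x\|^2,\qquad i=1,\dots,p.
\end{aligned}\tag{10}$$

If no target is supplied, take $G_0=g_0$. We call the resulting procedure the *floored SCP*.

The function $\phi$ is convex and $\phi(x)=-r^3<0$, so $G_0=g_0$ near $x$. All the $G_i$ therefore satisfy Eq. (4), and the floored SCP is an inner-convex SCP whatever the targets are. The modification adds three second-order cones and a few scalar variables to the base program.

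Because $\phi\ge-2r^3$, the program gains almost nothing by spending the reserve. It moves toward $y$ instead, within a thin tube. The terms in $M$ turn the length of that move into new slack. Moving toward a point under a prescribed cost level recalls level methods [16], and the quadratic terms are those of moving balls [4].

### 5.1. Targets and global convergence

Two properties of the targets are used.

- **(T1)** If $x_k\to\bar x$ and $r_k\to0$ along a subsequence, and MFCQ holds at $\bar x$, then $\bar x$ is a KKT point.
- **(T2)** At every admissible $x\ne x^\star$ near $x^\star$ a target is supplied, and $\|y-x^\star\|=O(\|x-x^\star\|^2)$.

A classical construction [17,18] provides both with two linear solves. Let $\hat\nu$ minimize $\|\nabla_xL(x,\nu)\|^2+\sum_i\nu_i^2f_i(x)^2$ over $\mathbb R^p$, and put

$$I=\{i:\hat\nu_i+f_i(x)>0\},\qquad \operatorname{res}(x)=\|\nabla_xL(x,\hat\nu^+)\|+\sum_i\hat\nu_i^+|f_i(x)|.$$

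Solve for $(d,\mu)$ the system

$$\nabla^2_{xx}L(x,\hat\nu)d+\sum_{i\in I}\mu_i\nabla f_i(x)=-\nabla f_0(x),\qquad\nabla f_i(x)^Td=-f_i(x)\quad(i\in I).\tag{11}$$

Supply $y=x+d$ if the system is nonsingular, $d\ne0$, and $\operatorname{res}(x)^2\le\|d\|\le1$.

Call a KKT point *non-degenerate* if its active gradients are independent and $H_\nu$ is positive definite on $\{u:a_i^Tu=0\text{ for all }i\in A\text{ with }\nu_i>0\}$. Such a point is a regular minimizer [14]. Strict complementarity is not required.

**Proposition 2.** *These targets satisfy (T1), and they satisfy (T2) at every non-degenerate minimizer.*

*Proof.* If $r_k\to0$, then $\operatorname{res}(x_k)\to0$. A limit of the normalized vectors $(1,\hat\nu^+)$ is a Fritz John multiplier at $\bar x$, and its first entry is positive by MFCQ. This proves (T1).

Near a non-degenerate $x^\star=0$, the least-squares problem is strongly convex with Lipschitz data. So $\hat\nu=\nu+O(\|x\|)$ and $\operatorname{res}(x)=O(\|x\|)$. Hence $I\subseteq A$, and $I$ contains every index with $\nu_i>0$. For each such $I$, the matrix of Eq. (11) is nonsingular at $0$. The pair $(-x,\nu_I)$ satisfies Eq. (11) up to $O(\|x\|^2)$. Thus $d=-x+O(\|x\|^2)$, and the target is supplied. ∎

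**Proposition 3.** *Suppose that the admissible points with cost at most $f_0(x_0)$ form a compact set on which MFCQ holds. Assume (T1). Let the weights satisfy $0\le M_k\le\bar M+1/r_k$, with $M_k\le\bar M$ when there is no target. Then every accumulation point of the floored SCP is a KKT point. If one of them is a regular minimizer, the whole sequence converges to it.*

*Proof.* The convex programs have solutions by compactness. Suppose that a subsequence tends to a point $\bar x$ that is not a KKT point. By (T1), the $r_k$ that occur along it are at least some $\underline r>0$, so the $M_k$ are bounded along it.

By MFCQ and Gordan's theorem, there is a unit vector $w$ along which $f_0$ and all constraints active at $\bar x$ have negative derivative. By Eq. (7), there is a $c>0$ such that, for a small fixed $t>0$ and all late terms of the subsequence,

$$G_i(x_k+tw)\le0\quad(i\ge1),\qquad g_0(x_k+tw)\le f_0(x_k)-ct.$$

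The function $\phi$ is 1-Lipschitz, so $\phi(x_k+tw)\le-\underline r^3+t\le-ct$ if $t$ is small enough. The cost then falls by $ct$ infinitely often, which is impossible. The last assertion follows from Eq. (6). ∎

### 5.2. Quadratic rate of convergence

Let $\gamma_i\ge0$ be constants such that the base approximations at $x$ satisfy, for $x$ and $z$ near $x^\star=0$,

$$g_i(z)-f_i(z)\le\tfrac{\gamma_i}2\|z-x\|^2+O\big((\|x\|+\|z\|)^3\big).\tag{12}$$

The choice $\gamma_i=\Gamma$ is always valid. A convex function that is kept unchanged has $\gamma_i=0$. The Taylor-based approximations have $\gamma_i=\max\{0,-\lambda_{\min}(\nabla^2f_i(x^\star))\}$. Define

$$\kappa_0=\frac{\gamma_0}\sigma,\qquad\kappa_1=\frac1\sigma\max_{\nu\in\Lambda}\sum_{i\in A}\nu_i\gamma_i,$$

$$m=\frac M\sigma\min_{\nu\in\Lambda}\|\nu\|_1,\qquad\bar m=\frac M\sigma\max_{\nu\in\Lambda}\|\nu\|_1,\qquad K=\kappa_0+\kappa_1+\bar m.$$

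**Theorem 2.** *Let $x^\star$ be a regular minimizer with $\nabla f_0(x^\star)\ne0$. Assume (T2) and fix $M>0$.*

- *If $\kappa_0=0$, put $N=\lceil\frac\pi2\sqrt K\,\rceil$.*
- *If $\kappa_0>0$, assume $m\ge3\kappa_0\sqrt K$ and put $N=\lceil2\sqrt K\,\rceil$.*

*There are $C,\delta>0$ such that every run of the floored SCP with $e_0\le\delta$ satisfies*

$$e_k\le2e_0\quad(k\le N),\qquad e_{k+1}\le Ce_k^2\quad(k\ge N).$$

*In particular, its delay is at most $N$.*

Here $m>0$ because $0\notin\Lambda$, and the condition on $m$ holds for all large $M$. Let $\chi=\bar m/m$, which equals $1$ when the multiplier is unique. Choose $M$ so that $\bar m=1+18\chi^2\kappa_0^2+\kappa_1$. Then $K\le2\bar m$, the condition holds, and

$$N\le4+12\chi\kappa_0+3\sqrt{\kappa_1}.\tag{13}$$

The proof rests on two propositions about a single step. Both hold for every $M>0$. In them, $x\ne0$ is admissible and close to $x^\star=0$, and $x'$ is any solution of the convex program. We write $e=\|x\|$, $e'=\|x'\|$ and $\ell=\|x'-x\|$.

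**Proposition 4.** *There is a constant $C_1$ such that, for all small $e$:*

*(a) $x'=(1-\alpha')x+O(e^{3/2})$ for some $\alpha'\in[0,1]$.*

*(b) $S(x')\ge\frac{\sigma m}2\ell^2$.*

*(c) If $\alpha\in[0,1]$ and $(1-\alpha)^2U(x)+\frac{\sigma K}2\alpha^2e^2+C_1e^3\le f_0(x)$, then $e'\le(1-\alpha)e+C_1e^2$.*

*(d) Either $e'\le C_1e^2$, or $f_0(x')\ge f_0(x)-\frac{\gamma_0}2\ell^2-C_1e^3$.*

*Proof.* By (T2), $y=O(e^2)$ and $r=e+O(e^2)$. The segments $[x,y]$ and $[x,0]$ lie within $O(e^2)$ of each other. For small $e$ it follows that

$$\phi(z)=r^2(\|z-y\|-2r)\quad\text{if }\operatorname{dist}(z,[x,0])=O(e^2).\tag{14}$$

(a) Since $G_0(x')\le G_0(x)=f_0(x)$, we have $\phi(x')\le0$. So $x'$ lies within $r^{3/2}$ of $[x,y]$.

(b) The inequalities $G_i(x')\le0$ give $f_i(x')\le-\frac M2\ell^2$. Apply Eq. (3).

(c) Put $z=(1-\alpha)x$ and, for a constant $\beta>0$,

$$t_0=f_0(x)-\tfrac{\gamma_0}2\alpha^2e^2-\beta e^3,\qquad t_i=-\tfrac{\gamma_i+M}2\alpha^2e^2-\beta e^3\quad(i\in A).$$

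For $i\in A_0$ we have $f_i(z)=(1-\alpha)f_i(x)+O(e^2)$. Also $f_i(x)\le0\le f_0(x)$ for $i\in A$. Hence $f_i(z)-t_i\le Be^2$, with $B$ independent of $\alpha$ and $\beta$ as long as $\beta e\le1$.

By Eq. (2), $L(z,\nu)\le(1-\alpha)^2U(x)+O(e^3)$ on $\Lambda$. Moreover,

$$t_0+\sum_{i\in A}\nu_it_i\ge f_0(x)-\tfrac{\sigma K}2\alpha^2e^2-\beta(1+\|\nu\|_1)e^3.$$

Proposition 1 therefore applies once $C_1$ is large in terms of $\beta$. It yields $\tilde z=z+O(e^2)$, and Eq. (12) gives

$$G_i(\tilde z)\le-\beta e^3+O(e^3)\quad(i\in A),\qquad g_0(\tilde z)\le f_0(x)-\beta e^3+O(e^3),$$

with implied constants independent of $\beta$. Fix $\beta$ so that $G_i(\tilde z)\le0$ and $g_0(\tilde z)\le f_0(x)-2r^3$. The convexified inactive constraints also hold at $\tilde z$ for small $e$.

Since $\phi\ge-2r^3$, we have $G_0(\tilde z)=f_0(x)+\phi(\tilde z)$. Optimality of $x'$ gives $\phi(x')\le\phi(\tilde z)$. By Eq. (14), $\|x'-y\|\le\|\tilde z-y\|\le(1-\alpha)e+O(e^2)$, which proves (c).

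(d) If $g_0(x')\ge f_0(x)+\phi(x')$, then $g_0(x')\ge f_0(x)-2r^3$. Eq. (12) and part (a) give the second alternative.

Otherwise $G_0=f_0(x)+\phi$ near $x'$. Then $x'$ is a local, and hence global, minimizer of $\phi$ on the convex set $\{G_i\le0,\ i\ge1\}$. By MFCQ, choose $w$ with $a_i^Tw\le-1$ on $A$. By Eq. (12), that convex set contains $\bar z=\beta'e^2w$ for a large constant $\beta'$. Eq. (14) gives $\|x'-y\|\le\|\bar z-y\|=O(e^2)$, which is the first alternative. ∎

Call an admissible point $x$ *ready* if $f_0(x)\ge\sigma K\|x\|^2$. The point $0$ is ready, and by Eq. (6) a run that reaches it stays there.

**Proposition 5.** *There is a constant $C_2$ such that, for all small $e$:*

*(a) If $x'$ is not ready, then $e\le C_2e'$.*

*(b) If $x$ is ready, then $e'\le C_1e^2$ and $x'$ is ready.*

*Proof.* If $x'$ is not ready, then $S(x')=O(e'^2)$ by Eq. (2). Proposition 4(b) gives $\ell=O(e')$, and $e\le e'+\ell$ proves (a). If $x$ is ready, Proposition 4(c) applies with $\alpha=1$. Then $e'\le C_1e^2<e/C_2$, so $x'$ is ready by (a). ∎

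*Proof of Theorem 2.* Proposition 4(a) gives $e_k\le2e_0$ for $k\le N$ when $e_0$ is small. By Proposition 5(b), it suffices to show that $x_N$ is ready for all small $e_0$.

Suppose instead that there is a sequence of runs with $e_0\to0$ in which $x_N$ is not ready. Then none of $x_0,\dots,x_N$ is ready. Hence $e_{k+1}\ge e_k/C_2$ for $k<N$, and the second alternative of Proposition 4(d) holds at each of these steps.

*Step 1: rescaling.* By Proposition 4(a), along a subsequence of the runs,

$$\frac{x_k}{e_0}\to\rho_ku,\qquad\frac{2f_0(x_k)}{\sigma e_0^2}\to E_k,\qquad\frac{2U(x_k)}{\sigma e_0^2}\to q\rho_k^2.$$

Here $\|u\|=1$, $q=\max_\Lambda u^TH_\nu u/\sigma$, and $1=\rho_0\ge\dots\ge\rho_N>0$. Corollary 1 gives $q\ge1$.

Put $\Delta_k=\rho_k-\rho_{k+1}$ and $S_k=E_k-q\rho_k^2\ge0$. Parts (b) and (d) of Proposition 4 become

$$S_{k+1}\ge m\Delta_k^2,\qquad E_{k+1}\ge E_k-\kappa_0\Delta_k^2.\tag{15}$$

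Part (c), with $\alpha=t/\rho_k$, shows that for $t\in[0,\rho_k]$,

$$q(\rho_k-t)^2+Kt^2<E_k\quad\Longrightarrow\quad\Delta_k\ge t.$$

For $k=0$, every small $t>0$ satisfies the premise, so $\rho_1<1$. The premise cannot hold at $t=\Delta_k$. Indeed, since $\Delta_k<\rho_k$, it would then also hold at a slightly larger $t$. Therefore

$$K\Delta_k^2\ge W_k:=E_k-q\rho_{k+1}^2=S_k+q(\rho_k^2-\rho_{k+1}^2).\tag{16}$$

*Step 2: the reserve accumulates.* Let $\tau=(1+\kappa_0/m)^{-1}$. By Eq. (15),

$$W_k\le S_{k+1}+\kappa_0\Delta_k^2\le S_{k+1}/\tau.$$

Hence $W_{k+1}\ge\tau W_k+\rho_{k+1}^2-\rho_{k+2}^2$. Since $W_0\ge1-\rho_1^2$, induction gives

$$W_k\ge\tau^k(1-\rho_{k+1}^2)\qquad(k<N).\tag{17}$$

*Step 3: a quarter turn.* Write $\rho_k=\cos\theta_k$, so that $0=\theta_0<\theta_1\le\dots\le\theta_N<\pi/2$. By Eqs. (16) and (17),

$$K^{-1/2}\tau^{k/2}\sin\theta_{k+1}\le\Delta_k\le(\theta_{k+1}-\theta_k)\sin\theta_{k+1}.$$

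Thus $\theta_N\ge K^{-1/2}\sum_{k<N}\tau^{k/2}$. If $\kappa_0=0$, this is $N/\sqrt K\ge\pi/2$. If $\kappa_0>0$, use $\tau^{k/2}\ge1-k\kappa_0/(2m)$ and $N-1\le2\sqrt K$ to obtain

$$\theta_N\ge\frac N{\sqrt K}\Big(1-\frac{(N-1)\kappa_0}{4m}\Big)\ge2\Big(1-\frac16\Big)>\frac\pi2.$$

Both cases contradict $\theta_N<\pi/2$. ∎

If $\nabla f_0(x^\star)=0$, then $\Lambda=\{0\}$ and $K=\kappa_0$. When $\kappa_0<1$, Eq. (1) and Proposition 4(c) with $\alpha=1$ give quadratic convergence with no delay. This covers the Taylor-based approximations at an interior non-degenerate minimizer, where $\kappa_0=0$.

### 5.3. Selecting the weight

A convex cost that is kept unchanged permits any $M>0$. For other costs, a suitable weight can be found during the run.

Divide the iterations into stages $j=1,2,\dots$, and let $M^{(j)}$ be the largest power of two dividing $j$. In stage $j$, use $M_k=\min\{M^{(j)},1/r_k\}$, or $M_k=1$ when there is no target. The stage lasts at least $j$ iterations. It then continues for as long as consecutive targets are supplied with $r_k\le r_{k-1}^{3/2}$.

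**Corollary 2.** *Assume the compactness and MFCQ hypotheses of Proposition 3, and use these weights with the targets of Eq. (11). The iterates are admissible, their costs do not increase, and every accumulation point is a KKT point. If one accumulation point is a non-degenerate minimizer with $\nabla f_0\ne0$, the whole sequence converges to it Q-quadratically.*

*Proof.* By Propositions 2 and 3, only the rate remains to be shown. We may assume that $x^\star$ is never reached, so that $r_k/e_k\to1$.

Suppose there are infinitely many stages. Fix a power of two $M$ that satisfies Theorem 2. It is used in arbitrarily late and long stages. In a sufficiently late one, the cap $1/r_k$ is inactive and $r_{k+1}=O(r_k^2)$ after $N$ iterations. That stage never ends, a contradiction.

So there is a last stage. Its weight is eventually constant, and $e_{k+1}/e_k\to0$. By Proposition 5(a) the iterates are eventually ready, and Proposition 5(b) gives the rate. ∎

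## 6. Lower bounds for all inner-convex procedures

No curvature bound is assumed in this section.

### 6.1. Optimality of the order and of the delay

For $\kappa_0\ge0$, $\kappa_1>1$ and $x=(\xi,\eta,\zeta)\in\mathbb R^3$, let

$$f_0=\xi+\eta-\tfrac{\kappa_0}2\|x\|^2,\qquad f_1=-\xi-\tfrac{\kappa_1}2\|x\|^2,\qquad f_2=-\eta+\tfrac{1+\kappa_0+\kappa_1}2\|x\|^2.\tag{18}$$

Since $f_0+f_1+f_2=\frac12\|x\|^2$, the origin is the global minimizer. It is non-degenerate, with $\nu=(1,1)$ and $\sigma=1$. For the Taylor-based approximations, the constants of Section 5.2 are exactly $\kappa_0$ and $\kappa_1$. The set $\{f_1=f_2=0\}$ is a circle through the origin.

**Theorem 3.** *Let $N_0$ be the largest integer strictly below*

$$\max\Big\{\kappa_0,\ \tfrac\pi2\big(\kappa_1^{1/2}-\kappa_1^{1/4}\big)\Big\}.$$

*There is a $c>0$ such that every inner-convex SCP for problem (18), started on that circle with $0<e_0\le1$, satisfies*

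$$e_{k+1}\ge e_k^2/6\quad(k\ge0),\qquad e_{N_0+j}\ge(ce_0)^{2^j}\quad(j\ge0).$$

*Proof.* Let $\ell_k=\|x_{k+1}-x_k\|$. Eq. (5) gives

$$f_0(x_{k+1})+\tfrac{\kappa_0}2\ell_k^2\le f_0(x_k),\qquad f_1(x_{k+1})+\tfrac{\kappa_1}2\ell_k^2\le0.$$

Since $2f_0=\|x\|^2-2f_1-2f_2$ and $2f_0(x_0)=e_0^2$, it follows that

$$\kappa_0\sum_k\ell_k^2\le e_0^2,\qquad e_{k+1}^2+\kappa_1\ell_k^2\le2f_0(x_{k+1})\le e_0^2.\tag{19}$$

*Concavity of the cost.* If $k<\kappa_0$, the first inequality and Cauchy–Schwarz give $e_k\ge(1-\sqrt{k/\kappa_0})\,e_0$.

*Concavity of the constraint.* Put $\omega=\kappa_1^{-1/2}$ and $\rho_k=e_k/e_0\le1$. The second inequality gives

$$\rho_k-\rho_{k+1}\le\omega\sqrt{1-\rho_{k+1}^2}\le\omega.$$

Let $\Psi(\rho)=\arcsin\max\{0,\rho-\omega\}$. If $\rho_{k+1}<\rho_k$, then $\Psi'\le(1-\rho_{k+1}^2)^{-1/2}$ almost everywhere on $[\rho_{k+1},\rho_k]$. Hence $\Psi(\rho_k)-\Psi(\rho_{k+1})\le\omega$ at every step.

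Also $\Psi(1)=\arcsin(1-\omega)\ge\frac\pi2(1-\sqrt\omega)$. Therefore $\Psi(\rho_k)>0$, that is $e_k>\omega e_0$, whenever $k<\frac\pi2(\kappa_1^{1/2}-\kappa_1^{1/4})$. Together, the two estimates give $e_{N_0}\ge c_0e_0$ for some $c_0>0$ that depends only on $\kappa_0$ and $\kappa_1$.

*Order of convergence.* By Eq. (19) and $f_0(x)\le\sqrt2\|x\|$,

$$e_k^2\le2e_{k+1}^2+2\ell_k^2\le4f_0(x_{k+1})\le6e_{k+1}.$$

Iterating from $k=N_0$ proves the theorem with $c=c_0/6$. ∎

Thus no inner-convex SCP has order above two, or delay below $N_0$, on this problem. Combined with Eq. (13), this shows that the optimal worst-case delay at non-degenerate minimizers is $\Theta(\kappa_0+\sqrt{\kappa_1})$ for large $\kappa_0+\kappa_1$. For convex costs, Theorem 2 with a small $M$ also matches the constant, giving $(\frac\pi2+o(1))\sqrt{\kappa_1}$.

### 6.2. No acceleration far from the solution

An admissible $x$ is an *$\epsilon$-KKT point* if some $\nu\ge0$ has $\|\nabla_xL(x,\nu)\|\le\epsilon$ and $\nu_i|f_i(x)|\le\epsilon$ for all $i$. With bounded multipliers, first-order inner-convex schemes find one in $O(\epsilon^{-2})$ iterations [7,11]. Non-convex Taylor overestimators improve this exponent [11]. The next result shows that convex ones cannot. Unlike oracle bounds of the same order [19], it counts convex programs and allows complete knowledge of the problem.

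For $0<\epsilon\le1/24$, consider the spiral ramp

$$f_0=3\epsilon\zeta-\tfrac12(\xi^2+\eta^2),\quad f_1=\xi^2+\eta^2-1,\quad f_2=\eta\cos\zeta-\xi\sin\zeta,\quad f_3=-\zeta.$$

Start from $x_0=(\cos Z,\sin Z,Z)$, where $Z=1/(12\epsilon)$. The initial cost is $-\frac14$ and the optimal cost is $-\frac12$. Derivatives of every positive order are bounded on the admissible set, independently of $\epsilon$.

**Theorem 4.** *On this problem, every inner-convex SCP needs at least $(24\epsilon)^{-2}$ iterations to reach an $\epsilon$-KKT point.*

*Proof.* At an admissible point, the vector $V=(-\eta,\xi,1)$ has norm at most $\sqrt2$ and is orthogonal to $\nabla f_1$ and $\nabla f_2$. So $V^T\nabla_xL=3\epsilon-\nu_3$. At an $\epsilon$-KKT point this forces $\nu_3\ge\epsilon$, and hence $\zeta\le1$.

The polygon through the iterates is admissible and has cost at most $-\frac14$, so $\xi^2+\eta^2\ge\frac12$ along it. Let $\vartheta$ be the continuous polar angle of $(\xi,\eta)$ along the polygon, starting at $Z$. The constraint $f_2\le0$ keeps $\zeta-\vartheta$ in $[0,\pi]$. To reach $\zeta\le1$, the angle must therefore fall by at least $Z-1$.

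Let $\ell_k$ now denote the length of the $(\xi,\eta)$ component of step $k$. If $N$ steps suffice, then $\sum_{k<N}\ell_k\ge(Z-1)/\sqrt2$. By Eq. (5), step $k$ lowers the cost by at least $\frac12\ell_k^2$, so $\sum_k\ell_k^2\le\frac12$. Cauchy–Schwarz gives $N\ge(Z-1)^2\ge(24\epsilon)^{-2}$. ∎

## 7. Application to a keep-out zone

Let $x=(\xi,\eta)$ and $c=(\sigma,0)$, with $0<\sigma<\frac12$. Consider

$$\text{minimize }\tfrac12\|x-c\|^2\quad\text{subject to }\tfrac12(1-\|x\|^2)\le0.$$

The solution is $x^\star=(1,0)$ with $\nu=1-\sigma$, and $L(x,\nu)=f_0(x^\star)+\frac\sigma2\|x-x^\star\|^2$. The Hessians of the cost and of the Lagrangian are both positive definite. Here $\kappa_0=0$ and $\kappa_1=(1-\sigma)/\sigma$.

The Taylor-based procedure of [2] keeps the cost and linearizes the constraint. With $v=x/\|x\|$ and $b=(1+\|x\|^2)/(2\|x\|)\ge1$, its step is

$$x'=c+(b-c^Tv)v,\qquad\text{so that}\qquad\eta'=\frac{b-c^Tv}{\|x\|}\,\eta.$$

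The last factor is positive and tends to $1-\sigma$ as $x\to x^\star$. Every run that starts with $\eta\ne0$ and converges to $x^\star$ therefore does so no faster than linearly. This disproves the quadratic rate in [2, Theorem 2]. Linearizing at the projection of $x$ onto the disc, as in [13], replaces $b$ by $1$ and gives the same limit.

For $\sigma=0.01$, the results above give the following asymptotic figures. The two lower bounds refer to starts on the boundary of the disc.

| Procedure | Behavior near $x^\star$ |
|---|---|
| Taylor-based SCP | about 229 iterations per decimal digit |
| Any SCP of bounded curvature | at best about 114 iterations per digit |
| Floored SCP with $M=0.01$ | quadratic after at most 16 iterations |
| Any inner-convex SCP | delay at least 10 |

The last row follows from the proof of Theorem 3, because $e_{k+1}^2+\kappa_1\ell_k^2\le e_0^2$ holds here as well.

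## 8. Concluding remarks

Recursive feasibility, descent and quadratic convergence can be obtained together within the conditions of Marks and Wright. In general this requires giving up bounded curvature, because a program with bounded curvature spends the slack needed for the next long step. Concavity of the constraints then costs a delay of order $\sqrt{\kappa_1}$, and concavity of the cost a delay of order $\kappa_0$. No inner-convex procedure avoids either delay or exceeds order two in the worst case.

The neighborhood in Theorem 2 depends on the problem and has not been quantified. The analysis also assumes that the convex programs are solved exactly, and no numerical experiments are reported. Since the floor varies on the scale $r^3$, a finite-precision implementation would need to rescale it.
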